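# How Many Epochs Does the Subsampled Shuffle Model Need? Optimal Privacy-Convergence Trade-offs in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed learning in the subsampled shuffle model. In each of $T$ rounds, a hidden random set of $k$ out of $n$ clients sends one anonymous randomized message each. Earlier work bounds the privacy loss of one algorithm in this model, CLDP-SGD. We ask what the best algorithm can achieve with the same number $N=kT$ of messages. For $k\le n/2$, $\epsilon\le1$ and a wide range of small $\delta$, we show that the optimal excess empirical risk for Lipschitz convex losses in dimension $d$ is, up to absolute constants,

$$\min\left\{1,\ \sqrt{\frac1N+\frac{d}{N\log(1+n^2\rho/N)}}\right\},\qquad \rho=\frac{\epsilon^2}{\log(1/\delta)} .$$

CLDP-SGD with small enough batches attains this rate. The lower bound holds for all adaptive protocols, and it assumes neither local privacy, unbiasedness, nor short messages. Consequently, matching central accuracy takes order $n\rho$ passes over the clients in every dimension, even $d=1$. Under pure differential privacy, the optimal risk is the square root of the central one, up to a logarithmic factor.

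## 1 Introduction

In federated learning, a server trains a model on data that stays with the clients and must remain private from the server. Local differential privacy (LDP) protects the clients but costs a great deal of accuracy. The shuffle model [EFM+19, CSU+19] recovers some of this accuracy by making the messages anonymous. Sampling the clients in secret recovers more.

Girgis, Data and Diggavi [GDD21] combined these two effects and bounded the Rényi differential privacy (RDP) of the *subsampled shuffle model*. From this they derived an achievable privacy-convergence trade-off for the CLDP-SGD algorithm of [GDD+21]. With a constant LDP parameter, the algorithm approaches the accuracy of a trusted curator. To get there, however, it runs for about $n\epsilon^2/\log(1/\delta)$ *epochs*, where an epoch consists of $n$ messages. The number of times that each client takes part is then almost proportional to the size of the population.

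This cost could belong to the algorithm or to the model. A server might instead use randomizers that are not locally private, ask for something other than gradients, or tune each randomizer to what it has learned so far. This paper addresses the following question: *given a privacy budget and a number of epochs, what is the best accuracy achievable in the subsampled shuffle model?* Our contributions are as follows.

- We prove a lower bound for every adaptive protocol with sampling rate at most $1/2$ (Theorem 2). The proof has two main steps. First, privacy of the transcript forces an average message to carry only $O(\log(1+n^2\rho/N))$ nats about a fresh data point (Theorem 4). Second, this quantity controls how far the transcript moves the posterior mean of one client's data (Theorem 5). The second step is the core technical result. Its difficulty is that clients are reused and sampled without replacement, so neither the data nor the messages are conditionally independent.

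- We show that CLDP-SGD, with an LDP parameter tuned to the number of epochs, matches the lower bound up to absolute constants (Theorems 1 and 3). This holds under both $(\epsilon,\delta)$-DP and RDP, and it gives a converse to the trade-off of [GDD21].

- We conclude that central accuracy needs $\Theta(n\rho)$ epochs in every dimension (Corollary 1), and that it is out of reach under pure DP (Corollary 2).

**Related work:** We discuss the works closest to ours.

- *Private optimization in the shuffle model:* The results of [GDD+21, GDD21, CJMP22, CSÖK23] give accurate protocols, and [FMT21, FMT23] give order-optimal amplification bounds for LDP randomizers. Our upper bound is a routine addition to this line of work. The lower bound in [GDD21] shows that one particular randomizer leaks a certain amount, which places no limit on the accuracy of other protocols.

- *Lower bounds for shuffled mean estimation:* The closest result is that of Asi et al. [AFN+24], who consider one round in which all clients take part. They show that $\tilde O(\min\{n\epsilon^2,d\})$ messages per client suffice for central accuracy, and that unbiased or summation protocols need $\Omega(\min\{n\epsilon^2,d\}/\log n)$. One-round single-message protocols are treated in [BBGN19, AFN+24] and, for unbiased estimators at high privacy, in [TL26]. Our model is different. Our bound covers interaction and bias, has no logarithmic slack, and shows that subsampling removes the minimum with $d$.

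- *Techniques:* We use the fingerprinting method in its score form [BUV14, DSS+15, CWZ21], and we obtain the factor $\log(1/\delta)$ from group privacy as in [SU16]. Bounding estimation error through the mutual information of a message is known for local protocols [DR19, BÖ21]. We also use the principle that private transcripts generalize [DFH+15] and a correlation inequality for matchings [HL72].

**Paper organization:** Section 2 sets up the problem, Section 3 states the results, and Section 4 illustrates them. We prove the upper bound in Section 5, the lower bound in Sections 6–8, and the trade-off and its corollaries in Section 9.

## 2 Preliminaries and Problem Formulation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $(n)_m=n(n-1)\cdots(n-m+1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Two datasets in $\mathcal X^n$ are neighbors if they differ in one entry.

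**Definition 1 (DP and LDP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. A randomizer is $\epsilon_0$-LDP if it is $(\epsilon_0,0)$-DP on datasets of size one.

**Definition 2 (zCDP [BS16]).** A mechanism is $\rho$-zCDP if it is $(\lambda,\lambda\rho)$-RDP for every $\lambda>1$. That is, the Rényi divergence of order $\lambda$ between its outputs on neighbors is at most $\lambda\rho$.

**Lemma 1 (Standard facts [BS16, DR14]).**

1. The parameters $\rho$, and likewise $(\epsilon,\delta)$, add under adaptive composition.
2. $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
3. Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
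4. For datasets differing in at most $g$ entries, an $(\epsilon,\delta)$-DP mechanism satisfies the inequality of Definition 1 with parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$.

### 2.1 Problem formulation

Client $i$ holds $x_i\in\mathcal X$, and $\mathcal D=(x_1,\dots,x_n)$. Throughout, $1\le k\le n/2$ and $N=kT$.

**Definition 3 (Subsampled shuffle protocol).** The initial history $H_0$ consists of public coins. Each round $t\in[T]$ proceeds as follows.

1. The server chooses, as a function of $H_{t-1}$, a randomizer $\mathcal R_t$ from $\mathcal X$ to a countable set $\mathcal Y$.
2. A fresh uniformly random set of $k$ clients is drawn and kept hidden.
3. Each selected client applies $\mathcal R_t$ to its data, using fresh randomness.
4. The $k$ messages are appended to the history in uniformly random order, giving $H_t$.

The output $\hat\theta$ is a function of $H_T$. The protocol is private if the map $\mathcal D\mapsto H_T$ is.

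This is the model of [GDD21] without the requirement that $\mathcal R_t$ be LDP. As in that paper, clients keep no state between rounds.

The goal is to minimize $F(\theta)=\frac1n\sum_if(\theta,x_i)$ over the Euclidean unit ball of $\mathbb R^d$. Each $f(\cdot,x)$ is convex with subgradients in the unit $\ell_p$-ball $\mathcal B_p^d$, where $p\in[2,\infty]$. This includes both clipping norms used in the experiments of [GDD21]. CLDP-SGD is the protocol in which $\mathcal R_t(x)$ is an unbiased $\epsilon_0$-LDP version of $\nabla f(\theta_t,x)$, and the server takes a projected gradient step with the average message.

Given a privacy constraint, define
$$\mathcal E=\sup_{\mathcal X,f}\ \inf_{\text{protocols}}\ \sup_{\mathcal D}\ \Big(\mathbb E F(\hat\theta)-\min_{\|\theta\|\le1}F(\theta)\Big).$$
Let $\mathcal E^{\rm lin}\le\mathcal E$ be the same quantity for $\mathcal X=\mathcal B^d_p$ and $f(\theta,x)=-\langle\theta,x\rangle$. In this case the excess risk is $\|\bar x\|-\langle\hat\theta,\bar x\rangle$, where $\bar x$ is the mean of the data.

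### 2.2 The law of one round

Fix a randomizer, and let $R_x(y)$ be the probability of message $y$ on input $x$. Fix $x_2,\dots,x_n$ and write $R_j=R_{x_j}$. For a sequence $\eta=(y_1,\dots,y_m)$, let
$$Z(\eta)=\sum_{\sigma}\prod_{s=1}^mR_{\sigma(s)}(y_s),\qquad Z_x(\eta)=Z(\eta)+\sum_{s=1}^mR_x(y_s)Z(\eta_{-s}).$$
Here $\sigma$ ranges over injections $[m]\to\{2,\dots,n\}$, the sequence $\eta_{-s}$ omits $y_s$, and $Z(\emptyset)=1$.

The law of $m$ messages from distinct random clients among $2,\dots,n$ is $B_m=Z/(n-1)_m$. When client 1 holds $x$, the first $m$ messages of a round have law $Z_x/(n)_m$.

If $Z(\eta)>0$, let $u_j(\eta)$ be the conditional probability under $B_m$, given $\eta$, that client $j$ was not drawn. Writing $\eta y$ for concatenation, define
$$r(y;\eta):=\frac{Z(\eta y)}{Z(\eta)}=\sum_{j\ge2}u_j(\eta)R_j(y),\qquad\text{so that}\qquad \sum_yr(y;\eta)=\sum_{j\ge2} u_j(\eta)=n-1-m. \tag{1}$$
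The next lemma is proved in Appendix A.

**Lemma 2 (Negative dependence).**

(a) If $Z(\eta y')>0$, then $r(\cdot;\eta)-r(\cdot;\eta y')$ is a convex combination of $R_2,\dots,R_n$.

(b) If $n\ge4$ and $\eta$ has length at most $n/2$, then $\min_{j\ge2}Z_{x_j}(\eta)\le3Z(\eta)$.

## 3 Main Results

We first give an upper bound and a lower bound, and then combine them into the optimal trade-off. All three are stated in terms of
$$K=\frac{n^2\rho}{N}=\frac{n\rho}{\text{number of epochs}} .$$

**Theorem 1 (Upper Bound).** Let $\rho>0$ and $\epsilon_0=\log(1+\sqrt{K/2})$. There is an $\epsilon_0$-LDP randomizer with finite range for which CLDP-SGD is $\rho$-zCDP and its averaged iterate has expected excess risk at most
$$C\,d^{\frac12-\frac1p}\sqrt{\frac1T+\frac{d}{N\log(1+K)}} .$$
For linear losses, another output rule replaces $1/T$ by $1/N$.

**Theorem 2 (Lower Bound).** There are absolute constants $c,C_0>0$ for which the following holds. Let $0<\epsilon\le1$ and $0<\ell=\log(1/\delta)\le n\epsilon$, and put
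$$\rho=\frac{\epsilon^2}{\ell},\qquad\kappa=\left\lceil\frac{\log n}{\log(2n\epsilon/\ell)}\right\rceil .$$
If $\ell\ge C_0\kappa\log(nT)$, then under $(\epsilon,\delta)$-DP,
$$\mathcal E^{\rm lin}\ge c\,d^{\frac12-\frac1p}\min\left\{1,\sqrt{\frac{d}{N\min\{d,\ \kappa\log(1+K)\}}}\right\}.$$

Note that $\kappa\le10$ whenever $\ell\le\epsilon n^{0.9}$.

**Theorem 3 (Optimal privacy-convergence trade-off).** There is an absolute constant $C_1$ for which the following holds. Impose either of these constraints:

1. $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $C_1\log(nT)\le\log(1/\delta)\le\epsilon n^{0.9}$. In this case put $\rho=\epsilon^2/\log(1/\delta)$.
2. $\rho$-zCDP with $C_1n^{-1.8}\log(nT)\le\rho\le1/(C_1\log(nT))$.

Let $b=\min\{d,\log(1+K)\}$. Then for every $k\le n/2$,
$$\mathcal E^{\rm lin}=\Theta\left(d^{\frac12-\frac1p}\min\left\{1,\sqrt{\frac{d}{Nb}}\right\}\right).$$
The same holds for $\mathcal E$ if in addition $k\le d/b$, which always includes $k=1$.

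With a trusted curator, noisy gradient descent has excess risk of order $\mathcal E_0=d^{\frac12-\frac1p}\sqrt{d/(n^2\rho)}$ [BST14, BS16].

**Corollary 1 (Number of epochs).** In the setting of Theorem 3, let $B\ge1$ and $B^2d\le cn^2\rho$. Any protocol with excess risk at most $B\mathcal E_0$ for linear losses runs for
$$\frac Nn\ge\frac{c\,n\rho}{B^2\log(2B)}$$
epochs. Conversely, CLDP-SGD with $k\le d$ has excess risk $O(\mathcal E_0)$ once $N/n\ge n\rho$.

**Corollary 2 (Pure DP).** Let $\epsilon\le1$ and $C_1\log n\,\log(nT)\le n\epsilon$. Under $(\epsilon,0)$-DP,
$$\mathcal E^{\rm lin}\ge c\,d^{\frac12-\frac1p}\min\left\{1,\sqrt{\frac{d}{n\epsilon\log n}}\right\}.$$
CLDP-SGD with $k=1$ and $T=\lfloor n\epsilon\rfloor$ matches this up to a factor $O(\sqrt{\log n})$.

For comparison, the central rate under pure DP is $\min\{1,d/(n\epsilon)\}$ when $p=2$ [BST14].

**Remark 1.** The quantity $N\log(1+n^2\rho/N)$ has the form of a Gaussian channel capacity with bandwidth $N$ and power $n^2\rho$. It depends on $k$ and $T$ only through their product, so shuffling large batches gains at most a constant factor over drawing one anonymous client at a time. It also saturates at $n^2\rho$. The factor $\sqrt{\log(1/\delta)}$ is therefore necessary even for $d=1$, where a curator avoids it by adding Laplace noise.

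**Remark 2.** An estimate $\hat x$ of $\bar x$ gives the output $\hat x/\|\hat x\|$, whose linear excess risk is at most $2\|\hat x-\bar x\|$. Together with the estimator in Section 5, this shows that Theorem 3 also gives the optimal error for mean estimation.

**Remark 3 (Scope).** Some restriction on the sampling rate is necessary. For $k=n$, $T=d=1$ and constant $\epsilon$, the protocol of [BBGN19] has error $\tilde O(n^{-5/6})$, far below $N^{-1/2}$. We do not treat $p<2$, clients with memory, or $\delta>(nT)^{-C_0}$. For nonlinear losses with $k>d/b$, we leave open whether the term $1/T$ is needed.

## 4 Numerical Illustration

When $d\ge\log(1+K)$ and the risk is nontrivial, the rate in Theorem 3 exceeds $\mathcal E_0$ by the factor $\sqrt{K/\log(1+K)}$. The table evaluates this factor and the LDP parameter of Theorem 1 for $n=10^6$ and $\rho=0.01$.

| Epochs | $1$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
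|---|---|---|---|---|---|
| $\sqrt{K/\log(1+K)}$ | 33.0 | 12.0 | 4.7 | 2.0 | 1.2 |
| $\epsilon_0$ | 4.27 | 3.15 | 2.09 | 1.17 | 0.53 |

These values show only the shape of the trade-off. We have not optimized $c$ or $C_1$, and the entries are not certified lower bounds.

## 5 Proof of Theorem 1: Upper Bound

We account for privacy one message at a time, as in [EFM+19].

**Lemma 3.** If every $\mathcal R_t$ is $\epsilon_0$-LDP, then the protocol is $(N\epsilon_1,0)$-DP and $N\epsilon_1^2/2$-zCDP, where $\epsilon_1=(e^{\epsilon_0}-1)/(n-k+1)$.

*Proof.* Fix the earlier rounds and the first $m<k$ messages $\eta$ of the current round. By LDP, all $R_x$ have the same support, so we may assume $Z(\eta)>0$. From the definitions,
$$Z_x(\eta y)=Z(\eta)\big[r(y;\eta)+R_x(y)\big]+\sum_sR_x(y_s)Z(\eta_{-s})\,r(y;\eta_{-s}).$$
Divide by $(n-m)Z_x(\eta)$ and apply Lemma 2(a). The next message has law $(r(\cdot;\eta)+\tilde R_x)/(n-m)$, where $\tilde R_x$ is a convex combination of $R_x,R_2,\dots,R_n$.

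Let $q=\inf_xR_x(y)$. Then $q\le\tilde R_x(y)\le e^{\epsilon_0}q$, and $r(y;\eta)\ge(n-1-m)q$ by (1). Changing $x$ therefore changes the probability of $y$ by a factor of at most $1+(e^{\epsilon_0}-1)/(n-m)\le e^{\epsilon_1}$. Lemma 1 completes the proof. ∎

For $\epsilon_0=\log(1+\sqrt{K/2})$ and $k\le n/2$, Lemma 3 gives $N\epsilon_1^2/2\le NK/n^2=\rho$.

Next we construct the randomizer. Let $s$ be uniform on $\{\pm1\}^d$, and consider the compact convex set of vectors $\mathbb E[s\,\psi(s)]$ with $\psi$ odd and $|\psi|\le1$. Its support function is $\mathbb E|\langle u,s\rangle|$. This is at least $\|u\|/\sqrt3$, by Hölder's inequality and $\mathbb E\langle u,s\rangle^4\le3\|u\|^4$. Hence every $g$ with $\|g\|\le1$ has such a function $\psi_g$ with $\mathbb E[s\,\psi_g(s)]=g/\sqrt3$.

For $\alpha\le1$, draw $s$ with probability $2^{-d}(1+\alpha\psi_g(s)/3)$ and output $3\sqrt3\,s/\alpha$. This output is $\alpha$-LDP, is unbiased for $g$, and has squared norm $27d/\alpha^2$. Our message is the average of $\lceil\epsilon_0\rceil$ independent copies with $\alpha=\epsilon_0/\lceil\epsilon_0\rceil$. It is $\epsilon_0$-LDP, and its variance is at most
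$$\nu=\frac{54d}{\min\{\epsilon_0,\epsilon_0^2\}}\le\frac{Cd}{\log(1+K)} .$$

Apply this randomizer to the subgradients, rescaled by their Euclidean bound $d^{1/2-1/p}$. The average message of a round is an unbiased subgradient of $F$ with second moment at most $G^2=d^{1-2/p}(1+\nu/k)$. Projected SGD on the unit ball with step size $1/(G\sqrt T)$ then has averaged excess risk $O(G/\sqrt T)$ [SB14, Chapter 14], which is the stated bound.

For linear losses, the average of all $N$ messages estimates $-\bar x$ with mean squared error at most $d^{1-2/p}(1+\nu)/N$. The output rule of Remark 2 gives the second claim. ∎

## 6 Proof of Theorem 2: Lower Bound

We run the protocol on random data that has been recentered to have a tiny mean. A good output must point in the direction of this mean, and a fingerprinting identity shows that it must then be correlated with individual clients. Theorems 4 and 5 below limit that correlation.

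We will fix a small absolute constant $c_1$, and then take $C_0$ large in terms of $c_1$. Constants written $C$ depend on neither. For large $C_0$, the hypotheses give
$$n\ge4,\qquad \ell\ge8,\qquad\delta\le(nT)^{-8},\qquad\kappa\rho\le\frac1{C_0\log(nT)} . \tag{2}$$
They also give $n^2\rho\ge\ell$, so $N\log(1+K)\ge\log(1+n^2\rho)\ge1$.

### 6.1 Reduction to the cube

Let $J=N\min\{d,\kappa\log(1+K)\}\ge1$, $d_0=\min\{d,\lfloor J\rfloor\}$ and $q=\lfloor d/d_0\rfloor$. Let $\iota:\mathbb R^{d_0}\to\mathbb R^d$ be the isometry that repeats a vector $q$ times, pads it with zeros and divides by $\sqrt q$.

The map $u\mapsto d^{-1/p}\sqrt q\,\iota(u)$ sends $[-1,1]^{d_0}$ into $\mathcal B^d_p$. A protocol for $\mathcal B_p^d$ thus gives a protocol for $[-1,1]^{d_0}$ with output $\iota^{\top}\hat\theta$. The excess risk of the former is $d^{-1/p}\sqrt q$ times that of the latter. We have $qd_0\ge d/2$ and $d_0/J\ge\frac12\min\{1,d/J\}$, so it suffices to prove the lower bound $c\,d_0/\sqrt J$ on the cube.

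From here through Section 8, we write $d$ for $d_0$. Thus
$$d\le J,\qquad N\min\{d,\kappa\log(1+K)\}\le J\le\kappa n^2\rho\le n^2 . \tag{3}$$

### 6.2 The hard distribution

Draw $\mu\in[-\frac12,\frac12]^d$ with independent coordinates of density $\varphi(u)=2\cos^2(\pi u)$. Let $P$ be the product distribution on $\{\pm1\}^d$ with mean $\mu$, so that $P(x)\ge4^{-d}$ for every $x$. Draw $X_1,\dots,X_n$ independently from $P$, and let $\bar X$ be their mean. Set
$$z=\bar X-\sigma\Gamma,\qquad\Gamma\sim\mathcal N(0,I_d),\qquad\sigma=c_1\sqrt{d/J}.$$
Let $z'$ be the projection of $z$ onto $[-2,2]^d$. We run the protocol on the points $(X_i-z')/3\in[-1,1]^d$.

We add $z$ to the initial history $H_0$. Each $\mathcal R_t$ can then be viewed as a randomizer on $\{\pm1\}^d$ determined by $H_{t-1}$. Two privacy properties hold.

**(P1)** For each fixed value of $z$, the protocol is $(\epsilon,\delta)$-DP in $(X_1,\dots,X_n)$.

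**(P2)** The whole history, including $z$, is $(2,\delta_1)$-DP in $(X_1,\dots,X_n)$, where $\delta_1=2(nT)^{-8}$.

The first is immediate. For the second, Lemma 1, (2) and (3) show that $z$ is zCDP with parameter
$$\frac{2d}{n^2\sigma^2}\le\frac{2}{c_1^2C_0\log(nT)} .$$
For large $C_0$ this implies $(1,(nT)^{-8})$-DP, and (P2) follows by composition. The same estimate and (3) give
$$\sigma\le c_1,\qquad \frac1{n\sigma}\le c_1. \tag{4}$$

For the randomizer $R$ of round $t$, define
$$a(y)=\mathbb E_{x\sim P}R_x(y),\qquad \mathrm{Ent}(y)=\mathbb E_{x\sim P}\Big[R_x(y)\log\frac{R_x(y)}{a(y)}\Big],\qquad I_t=\sum_y\mathrm{Ent}(y).$$
Messages with $a(y)=0$ never occur, and we discard them. The quantity $I_t$ is the mutual information between a fresh sample from $P$ and its message, so $I_t\le d$. Since $R_x\le4^da$, we also have $\mathrm{Ent}(y)\le2d\,a(y)$. Finally, define the martingale
$$M_t=\mathbb E[X_1\mid\mu,X_2,\dots,X_n,H_t].$$

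The following two theorems hold conditionally on every value of $\mu$.

**Theorem 4 (Information in a private protocol).** $\ k\sum_{t=1}^T\mathbb E I_t\le C\kappa N\log(1+K)$.

**Theorem 5 (Movement of the posterior mean).** $\ n^2\,\mathbb E\|M_T-M_0\|^2\le C\big(1+k\sum_{t=1}^T\mathbb EI_t\big)$.

We prove them in Sections 7 and 8. Together with $I_t\le d$ and (3), they give
$$n^2\,\mathbb E\|M_T-M_0\|^2\le CJ. \tag{5}$$

### 6.3 Completing the proof

Let $\Sigma=\mathrm{diag}(1-\mu_j^2)$. Given $X_1,\dots,X_n$, the law of the history does not depend on $\mu$ and is symmetric in the clients. Differentiating the probability of the data therefore gives
$$\sum_j\frac{\partial}{\partial\mu_j}\mathbb E[\hat\theta_j\mid\mu]=n\,\mathbb E\big[\langle\hat\theta,\Sigma^{-1}(X_1-\mu)\rangle\mid\mu\big].$$
On the right we may replace $X_1$ by $M_T$. Now average over $\mu$ and integrate by parts. Since $\varphi(\pm\frac12)=0$, $\int\varphi'^2/\varphi=4\pi^2$ and $\|\hat\theta\|\le1$, we get
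$$n\,\big|\mathbb E\langle\hat\theta,\Sigma^{-1}(M_T-\mu)\rangle\big|\le2\pi\sqrt d. \tag{6}$$

Given $\mu$, $H_0$ and $X_2,\dots,X_n$, the law of $X_1$ is proportional to $P(x)e^{\langle\zeta,x\rangle}$, where
$$\zeta=\frac{z-\frac1n\sum_{i\ge2}X_i}{n\sigma^2}=-\frac{\Gamma}{n\sigma}+\frac{X_1}{(n\sigma)^2}.$$
Hence $M_{0,j}=\tanh(\operatorname{artanh}\mu_j+\zeta_j)$. As $|\tanh''|\le1$, the $j$th coordinate of $\Sigma^{-1}(M_0-\mu)$ is within $\zeta_j^2$ of $\zeta_j$. Using $n\sigma\ge1$, we obtain
$$\mathbb E\Big\|\Sigma^{-1}(M_0-\mu)+\frac\Gamma{n\sigma}\Big\|\le\frac{C\sqrt d}{(n\sigma)^2}. \tag{7}$$

Write $M_0-\mu=(M_T-\mu)-(M_T-M_0)$ and combine (4)–(7):
$$\mathbb E\langle\hat\theta,\Gamma\rangle\le C\Big(\frac{\sqrt d}{n\sigma}+\sigma\sqrt d+\sigma\sqrt J\Big)\le 3Cc_1\sqrt d .$$

The mean of the dataset is $(\sigma\Gamma+z-z')/3$. The excess risk is therefore at least
$$\tfrac13\big(\sigma\|\Gamma\|-\sigma\langle\hat\theta,\Gamma\rangle-2\|z-z'\|\big).$$
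We have $\mathbb E\|\Gamma\|\ge\mathbb E\|\Gamma\|_1/\sqrt d=\sqrt{2d/\pi}$. Also $|z_j-z_j'|\le(\sigma|\Gamma_j|-1)_+\le\sigma^2\Gamma_j^2$, so $\mathbb E\|z-z'\|\le\sigma^2\sqrt{3d}$. For small enough $c_1$, the expected excess risk is thus at least $\sigma\sqrt d/6=c_1d/(6\sqrt J)$. Some fixed dataset has at least this risk, which proves Theorem 2. ∎

## 7 Proof of Theorem 4: Information in a Private Protocol

In this section and the next, $\mu$ is fixed. The proof has three steps. We first rule out messages that point strongly to one client. We then bound a truncated $\chi^2$-divergence, and finally convert this bound to mutual information.

### 7.1 Heavy messages are rare

Let $A=6e^2$.

**Lemma 4.** Fix $z$, a dataset $(x_1,\dots,x_n)$, a point $x$, a round $t$, and $0\le m<k$. Then
$$\mathbb E_{H_{t-1}}\,\mathbb E_{\eta\sim B_m}\sum_yR_x(y)\,\mathbf 1\{R_x(y)>A\,r(y;\eta)\}\le23n^2\delta .$$

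*Proof.* Let $W_x$ be the density of $H_{t-1}$ when client 1 holds $x$. Let $Q_x=Z_x/(n)_{m+1}$ be the conditional law of the next $m+1$ messages. For every $x'$,
$$W_x(Q_x-e^{2\epsilon}Q_{x'})=(W_xQ_x-e^\epsilon W_{x'}Q_{x'})+e^\epsilon Q_{x'}(W_{x'}-e^\epsilon W_x).$$
By (P1), it follows that $\int W_x\sum(Q_x-e^2Q_{x'})_+\le4\delta$. Sum this over $x'=x_2,\dots,x_n$ and apply Lemma 2(b):
$$\int W_x\sum_{\eta,y}\frac{\big(Z_x(\eta y)-\frac A2Z(\eta y)\big)_+}{(n)_{m+1}}\le4n\delta .$$
Now $Z_x(\eta y)\ge R_x(y)Z(\eta)$ and $(n)_{m+1}=n\,(n-1)_m$. Therefore
$$\int W_x\,\mathbb E_{\eta\sim B_m}\sum_y\big(R_x(y)-\tfrac A2r(y;\eta)\big)_+\le4n^2\delta .$$
Since $R\,\mathbf 1\{R>Ar\}\le2(R-Ar/2)_+$, the quantity in the lemma is at most $8n^2\delta$ when the history has density $W_x$. It is the mean of a $[0,1]$-valued function of the history. Under $W_{x_1}$ it is therefore at most $8en^2\delta+\delta\le23n^2\delta$, again by (P1). ∎

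### 7.2 A truncated $\chi^2$ bound

Let $g=\lfloor\ell/(4\epsilon)\rfloor$ and $L=n/g$. Then $4\le4n\epsilon/\ell\le L\le8n\epsilon/\ell$. Since $n\le L^\kappa$ and $A\le L^3$, we have $An\le L^{4\kappa}$. For round $t$, put $\bar R=\frac1n\sum_{i=1}^nR_{X_i}$ and
$$\chi_t=\mathbb E_{x\sim P}\sum_y\frac{(R_x(y)-\bar R(y))^2}{2\bar R(y)+R_x(y)/L},$$
with the convention $0/0=0$.

**Lemma 5.** $\ \frac1T\sum_t\mathbb E\chi_t\le576K$.

*Proof.* Fix $z$, the dataset $\mathcal D$, a point $x$ and a set $S$ of $g$ clients. Let $\mathcal D'$ be obtained by giving every client in $S$ the value $x$, and let $\bar R'$ be its average message law. For round $t$, define
$$\psi_t=\frac{\bar R'-\bar R}{\bar R'+\bar R}\in[-1,1],\qquad\Delta_t=\sum_y\frac{(\bar R'(y)-\bar R(y))^2}{\bar R'(y)+\bar R(y)}\le2 .$$
The mean of $\psi_t$ is $-\Delta_t/2$ under $\bar R$ and $\Delta_t/2$ under $\bar R'$. Its second moment is at most $\Delta_t$ under both. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
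$$\mathbb E_{\bar R}\,e^{\psi_t/4}\le e^{-\Delta_t/16},\qquad \mathbb E_{\bar R'}\,e^{-\psi_t/4}\le e^{-\Delta_t/16}.$$

By Maclaurin's inequality, the messages of one round on $\mathcal D$ satisfy $\mathbb E\prod_sf(y_s)\le(\mathbb E_{\bar R}f)^k$ for every $f\ge0$. The same holds on $\mathcal D'$ with $\bar R'$. Let $\Psi$ be the sum of $\psi_t(y)$ over all rounds $t$ and their messages $y$, and let $\mathcal V=k\sum_t\Delta_t$. Iterating over the rounds gives
$$\mathbb E_{\mathcal D}\,e^{\Psi/4+\mathcal V/16}\le1,\qquad\mathbb E_{\mathcal D'}\,e^{-\Psi/4+\mathcal V/16}\le1 .$$
By Markov's inequality, both $\Pr_{\mathcal D}[\mathcal V>8\ell,\Psi\ge0]$ and $\Pr_{\mathcal D'}[\mathcal V>8\ell,\Psi<0]$ are at most $\delta^{1/2}$. Since $e^{g\epsilon}\le\delta^{-1/4}$, group privacy yields
$$\Pr_{\mathcal D}[\mathcal V>8\ell]\le\delta^{1/2}+\delta^{1/4}+n\delta^{3/4}\le3n\delta^{1/4}.$$
With $\mathcal V\le2N$ and (2), this gives $\mathbb E_{\mathcal D}\mathcal V\le9\ell$.

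Now average over a uniformly random $S$ and over $x\sim P$. The law of the history under $\mathcal D$ depends on neither. The quantity $\Delta_t$ is convex in $\bar R'$, and $\mathbb E_S\bar R'=\bar R+(R_x-\bar R)/L$. Hence the average of $\Delta_t$ is at least $\chi_t/L^2$, and
$$k\sum_t\mathbb E\chi_t\le9\ell L^2\le576\,n^2\rho=576\,NK. \qquad∎$$

### 7.3 From truncated $\chi^2$ to mutual information

Fix a round and let $h=\mathbb E_{x\sim P}\sum_yR_x(y)\mathbf 1\{R_x(y)>An\bar R(y)\}$. Since $r(y;\emptyset)\le n\bar R(y)$, Lemma 4 gives $\mathbb Eh\le23n^2\delta$.

First consider messages with $a(y)>2An\bar R(y)$. At least half of each such $a(y)$ is counted in $h$. As $\mathrm{Ent}(y)\le2d\,a(y)$, these messages contribute at most $4dh$ to $I_t$.

For the other messages, put $w=R_x(y)/\bar R(y)\le2An\,4^d$ and $\phi(w)=w\log w-w+1\ge0$. Then
$$\mathrm{Ent}(y)=\bar R(y)\Big[\mathbb E_{x\sim P}\,\phi(w)-\phi\big(a(y)/\bar R(y)\big)\Big]\le\bar R(y)\,\mathbb E_{x\sim P}\,\phi(w).$$
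It remains to integrate $\phi(w)$ over these messages against $P\otimes\bar R$. Under this measure, $\mathbb Ew\le1$ and $\mathbb E\frac{(w-1)^2}{2+w/L}\le\chi_t$. We split the integral into three ranges.

- If $w\le2$, then $\phi(w)\le(w-1)^2\le1$ and $2+w/L\le3$. This range contributes at most $\min\{1,3\chi_t\}$.

- If $2<w\le An$, let $\bar w=\min\{w,L\}$. Then $\phi(w)\le w\log w\le4\kappa\,w\log\bar w$, and $\frac{(w-1)^2}{2+w/L}\ge w\bar w/12$. Apply Jensen's inequality to $\log(1+\cdot)$ under the sub-probability measure with density $w$. This range contributes at most $4\kappa\log(1+12\chi_t)$.

- If $w>An$, then $\phi(w)\le w\,(2d+\log(2An))$. This range contributes at most $(2d+\log(2An))\,h$.

Since $d\le n^2$, we conclude that $I_t\le C\kappa\log(1+\chi_t)+Cn^2h$. Jensen's inequality and Lemma 5 now give
$$k\sum_t\mathbb EI_t\le C\kappa N\log(1+576K)+CNn^4\delta .$$
By (2) and $N\log(1+K)\ge1$, this proves Theorem 4. ∎

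## 8 Proof of Theorem 5: Movement of the Posterior Mean

We will show that for every round $t$,
$$\mathbb E\|M_t-M_{t-1}\|^2\le\frac{Ck}{n^2}\,\mathbb EI_t+Cdn^4\delta_1. \tag{8}$$
Theorem 5 follows, because martingale increments are orthogonal and $dn^6T\delta_1\le2$.

We first express the increment through a covariance vector $v(y)$. We then show that the $k$ messages of a round contribute almost orthogonally. Finally, we show that the other clients send each message often enough to hide client 1. Privacy enters through Lemma 4 and the following fact.

**Lemma 6.** Let $\pi$ be the conditional law of $X_j$ given $H_{t-1}$ and any fixed subset of the other data points. Then
$$\mathbb E\sum_x\big(\pi(x)-e^2P(x)\big)_+\le\delta_1,\qquad\mathbb E\sum_x\big(e^{-2}P(x)-\pi(x)\big)_+\le\delta_1 .$$

*Proof.* Let $Y$ denote the conditioning variables, and let $X'\sim P$ be independent of everything else. The pair $(X',Y)$ has the law that $(X_j,Y)$ would have if the history were generated with $X'$ in place of $X_j$. By (P2), these two laws satisfy the $(2,\delta_1)$ inequality in both directions. Apply it to the events $\{\pi(x)>e^2P(x)\}$ and $\{P(x)>e^2\pi(x)\}$. ∎

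### 8.1 The covariance vector

Condition on $\mathcal F=(X_2,\dots,X_n,H_{t-1})$. Let $\pi$ be the conditional law of $X_1$, and write $M=M_{t-1}$. The messages $\mathbf y\in\mathcal Y^k$ of round $t$ have law $Z_\pi/(n)_k$, where $Z_\pi=\sum_x\pi(x)Z_x\ge Z$. By Bayes' rule and $\sum_x\pi(x)(x-M)=0$,
$$M_t-M=\frac{\sum_sv_0(y_s)Z(\mathbf y_{-s})}{Z_\pi(\mathbf y)},\qquad v_0(y)=\sum_x\pi(x)(x-M)\big(R_x(y)-a(y)\big). \tag{9}$$

Put $\pi'=\min\{\pi,e^2P\}$ and $\omega=\sum_x(\pi(x)-\pi'(x))$. Lemma 6 gives $\mathbb E\omega\le\delta_1$. Define
$$M'=\mu+\sum_x\pi'(x)(x-\mu),\qquad v(y)=\sum_x\pi'(x)(x-M')\big(R_x(y)-a(y)\big).$$

**Lemma 7.** We have $\sum_yv(y)=0$ and $\sum_y\|v_0(y)-v(y)\|\le8\sqrt d\,\omega$. Moreover,
$$\|v(y)\|^2\le Ca(y)\,\mathrm{Ent}(y)\le2Cd\,a(y)^2 .$$

*Proof.* The first claim holds because $R_x$ and $a$ both sum to one. The second follows from $\|x-M\|\le2\sqrt d$, $\|M-M'\|\le2\sqrt d\,\omega$ and $\sum_y|R_x(y)-a(y)|\le2$.

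The third is a weighted Pinsker inequality in the style of [BV05]. Fix a unit vector $u$. For $x\sim P$, let $U=\langle u,x-\mu\rangle$ and $w=R_x(y)/a(y)$, and put $\alpha=\mathbb E[w\log w]=\mathrm{Ent}(y)/a(y)$. We have $\mathbb EU^2\le1$, and Hoeffding's lemma gives $\mathbb Ee^{U^2/4}\le\sqrt2$. In particular, $\|M'-\mu\|\le e^2$. By Cauchy–Schwarz,
$$\frac{\langle u,v(y)\rangle^2}{e^4a(y)^2}\le\Big(\mathbb E\big[(|U|+e^2)|w-1|\big]\Big)^2\le\mathbb E\Big[\frac{(w-1)^2}{w+1}\Big]\cdot\mathbb E\big[(|U|+e^2)^2(w+1)\big].$$
The first factor is at most $2\mathbb E(\sqrt w-1)^2\le2\min\{\alpha,2\}$. The Gibbs variational inequality gives $\mathbb E[U^2w]\le4(\alpha+\log\sqrt2)$, so the second factor is at most $C(1+\alpha)$. The product is at most $C\alpha$. ∎

### 8.2 The messages of one round

Let $R^*(y)=\max_{j\ge2}R_j(y)$. Let $\tau(y)$ be the least number such that
$$\mathbb E_{x\sim P}\big[R_x(y)\mathbf 1\{R_x(y)\le\tau(y)\}\big]\ge a(y)/2 .$$
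Then $a(y)\le2\tau(y)$. Set $G(y;\eta)=1$ if
$$Z(\eta)>0\quad\text{and}\quad A\,r(y;\eta)\ge\max\{\tau(y),R^*(y)\},$$
and $G(y;\eta)=0$ otherwise. Terms with a factor $G=0$ are read as zero. For $0\le m<k$, define
$$\beta_m=\mathbb E_{\eta\sim B_m}\sum_ya(y)\big(1-G(y;\eta)\big),\qquad S_m=\mathbb E_{\eta\sim B_m}\sum_y\frac{\|v(y)\|^2G(y;\eta)}{r(y;\eta)},$$
and let $\beta_{-1}=S_{-1}=0$.

To bound $\beta_m$, note that if $Ar<\tau$, then $a\le2\,\mathbb E_{x\sim P}[R_x\mathbf 1\{R_x>Ar\}]$ by the minimality of $\tau$. If instead $\tau\le Ar<R_j$ for some $j$, then $a\le2R_j\mathbf 1\{R_j>Ar\}$. Lemma 4, applied with $x\sim P$ and with $x=X_2,\dots,X_n$, therefore gives
$$\mathbb E\beta_m\le46n^3\delta. \tag{10}$$

**Lemma 8 (One round).**
$$\mathbb E\big[\|M_t-M\|^2\mid\mathcal F\big]\le\frac{Ck}n(S_{k-1}+S_{k-2})+Cd\,(\omega+n\beta_{k-1}+\beta_{k-2}).$$

*Proof.* All expectations are conditional on $\mathcal F$. Let $V$ be the expression (9) for $M_t-M$ with each $v_0(y_s)$ replaced by $v(y_s)G(y_s;\mathbf y_{-s})$. By Lemma 7,
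$$\mathbb E\|M_t-M-V\|\le\frac kn\,\mathbb E_{\eta\sim B_{k-1}}\sum_y\|v_0(y)-v(y)G(y;\eta)\|\le C\sqrt d\,(\omega+\beta_{k-1}).$$
One of $\|V\|$ and $\|M_t-M-V\|$ is at least half of $\|M_t-M\|$, and $\|M_t-M\|\le2\sqrt d$. Hence
$$\|M_t-M\|^2\le4\|V\|^2+4\sqrt d\,\|M_t-M-V\| ,$$
and it remains to bound $\mathbb E\|V\|^2$.

The vector $V$ vanishes unless $Z(\mathbf y)>0$. Using $Z_\pi\ge Z$ and $(n)_k\ge(n-1)_k$, we get
$$\mathbb E\|V\|^2\le\mathbb E_{\mathbf y\sim B_k}\Big\|\sum_s\xi_s\Big\|^2,\qquad\xi_s=\frac{v(y_s)G(y_s;\mathbf y_{-s})}{r(y_s;\mathbf y_{-s})} .$$
By (1), the diagonal terms sum to $\frac k{n-k}S_{k-1}$.

For the cross terms, let $k\ge2$ and fix $\eta$ of length $k-2$ with $Z(\eta)>0$. Write
$$r(y)=r(y;\eta),\qquad r_2(y,y')=\frac{Z(\eta yy')}{Z(\eta)},\qquad G_2(y,y')=G(y;\eta y')\,G(y';\eta y).$$
By exchangeability, the cross terms sum to
$$\frac{k(k-1)}{(n-k+1)(n-k)}\ \mathbb E_{\eta\sim B_{k-2}}\sum_{y,y'}G_2(y,y')\,\langle v(y),v(y')\rangle\,\frac{r(y)r(y')}{r_2(y,y')} . \tag{11}$$
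The prefactor is at most $2k/n\le1$. Put $\Lambda(y,y')=r(y)r(y')-r_2(y,y')$, so that the last fraction in (11) equals $1+\Lambda/r_2$. We bound these two parts separately.

*The part $\Lambda/r_2$.* The kernel $\Lambda$ is symmetric, and it is nonnegative by Lemma 2(a). By (1),
$$\sum_{y'}\Lambda(y,y')=(n-k+1)r(y)-(n-k)r(y)=r(y).$$
Suppose $G_2(y,y')=1$. Lemma 2(a) then gives $G(y;\eta)=G(y';\eta)=1$. It also gives
$$r(y)\le r(y;\eta y')+R^*(y)\le(1+A)\,r(y;\eta y'),$$
which means that $r(y)r(y')\le(1+A)\,r_2(y,y')$. With $f(y)=\|v(y)\|G(y;\eta)/r(y)$, this part of the inner sum is thus at most
$$(1+A)\sum_{y,y'}\Lambda(y,y')f(y)f(y')\le(1+A)\sum_yr(y)f(y)^2 ,$$
where we used $2f(y)f(y')\le f(y)^2+f(y')^2$. Its mean over $\eta$ is at most $(1+A)S_{k-2}$.

*The part $1$.* Since $\sum_yv(y)=0$, we may replace $G_2$ by $G_2-1$. By Lemma 7 and symmetry, this part of the inner sum is then at most
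$$Cd\sum_{y'}a(y')\sum_ya(y)\big(1-G(y;\eta y')\big).$$
The terms with $G(y';\eta)=0$ have mean at most $Cd\,\beta_{k-2}$. In the other terms, $a(y')\le2A\,r(y')$. Since $r(y')/(n-k+1)$ is the conditional law of the next message under $B_{k-1}$, these terms have mean at most $Cdn\,\beta_{k-1}$.

Substituting both parts into (11) proves the lemma. ∎

### 8.3 The other clients provide cover

The randomizer depends on the data through the history, so $r(y;\eta)$ could in principle be much smaller than $n\,a(y)$. Privacy prevents this.

**Lemma 9.** For $0\le m<k$, we have $\mathbb ES_m\le\frac Cn\,\mathbb EI_t+Cdn\delta_1$.

*Proof.* Condition only on $H=H_{t-1}$, which determines $R$, $a$, $\tau$ and $\mathrm{Ent}$. For $j\ge2$, let $\pi_j$ be the law of $X_j$ given $H,X_2,\dots,X_{j-1}$. Put
$$\omega_j=\sum_x\big(e^{-2}P(x)-\pi_j(x)\big)_+,\qquad \Omega=\sum_{j\ge2}\mathbb E[\omega_j\mid H].$$
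Lemma 6 gives $\mathbb E\,\Omega\le n\delta_1$.

Fix $y$, omit it from the notation, and let $s\ge\tau/A$. From $1-e^{-u}\ge u/(1+u)$ and the definition of $\tau$,
$$\mathbb E_{x\sim P}\big[1-e^{-R_x/s}\big]\ge\frac{a}{2(1+A)s}.$$
With $c_2=e^{-2}/(4(1+A))$, it follows that
$$\mathbb E\big[e^{-R_{X_j}/s}\mid H,X_2,\dots,X_{j-1}\big]\le e^{-2c_2a/s}+\omega_j. \tag{12}$$

Generate $\eta\sim B_m$ by drawing $m$ of the clients $2,\dots,n$, and let $\mathcal U$ be the set of those not drawn. This set is independent of the data and of $H$, and $|\mathcal U|\ge n/2$. By (1), $r=r(y;\eta)$ is the conditional mean of $\sum_{j\in\mathcal U}R_{X_j}$ given $\eta$ and $\mathcal F$. Apply Jensen's inequality, and then apply (12) to the factors in decreasing order of $j$:
$$\mathbb E[e^{-r/s}\mid H]\le\mathbb E\Big[\prod_{j\in\mathcal U}e^{-R_{X_j}/s}\ \Big|\ H\Big]\le e^{-c_2na/s}+\Omega .$$
Thus $\Pr[r\le s\mid H]\le e\,(e^{-c_2na/s}+\Omega)$ for all $s\ge\tau/A$. Since $a\le2\tau$,
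$$\mathbb E\Big[\frac{na}r\,\mathbf 1\{r\ge\tau/A\}\ \Big|\ H\Big]\le\int_0^{Ana/\tau}\Pr\Big[r\le\frac{na}u\ \Big|\ H\Big]\,du\le C(1+n\Omega).$$

By Lemma 7, each summand of $S_m$ is at most $C\,\mathrm{Ent}(y)\,\frac ar\,\mathbf 1\{r\ge\tau/A\}$. Summing over $y$ gives $\mathbb E[S_m\mid H]\le\frac Cn I_t(1+n\Omega)$. The lemma follows from $I_t\le d$. ∎

Substituting Lemma 9, (10) and $\mathbb E\omega\le\delta_1$ into Lemma 8 gives (8). This proves Theorem 5. ∎

## 9 Proof of Theorem 3: Privacy-Convergence Trade-off

In this section $d$ is again the original dimension. Multiplying $\rho$ by a constant changes $b$ by at most a constant factor. Take $C_1=90C_0$.

*Upper bounds.* The output $\hat\theta=0$ has excess risk at most $d^{1/2-1/p}$. For the other term in the minimum, apply Theorem 1 with parameter $\rho$ under zCDP. Under $(\epsilon,\delta)$-DP, apply it with $\rho/9$, which is sufficient by Lemma 1. Finally, $1/N\le d/(Nb)$ always holds, and $1/T\le d/(Nb)$ holds when $k\le d/b$.

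*Lower bounds.* In the first case $\kappa\le10$, and Theorem 2 applies directly. In the second case, let $\ell=10C_0\log(nT)$ and $\epsilon=3\sqrt{\rho\ell}$. The range of $\rho$ gives $\epsilon\le1$ and $\ell\le\epsilon n^{0.9}$. By Lemma 1, the protocol is $(\epsilon,e^{-\ell})$-DP, so Theorem 2 applies with $\epsilon^2/\ell=9\rho$. ∎

*Proof of Corollary 1.* Since $B^2d\le cn^2\rho$ with $c$ small, the minimum in Theorem 3 must be attained by its second term. The assumed accuracy then gives $K/\log(1+K)\le CB^2$, and hence $K\le CB^2\log(2B)$. Now use $N/n=n\rho/K$. For the converse, apply Theorem 1 with $K\le1$ and $1/T\le d/N$. ∎

*Proof of Corollary 2.* An $(\epsilon,0)$-DP protocol is $(\epsilon,e^{-n\epsilon})$-DP. Apply Theorem 2 with $\ell=n\epsilon$, for which $\kappa=\lceil\log_2n\rceil$ and $N\log(1+K)\le n^2\rho=n\epsilon$. For the upper bound, take $k=1$, $T=\lfloor n\epsilon\rfloor$ and $\epsilon_0=\log2$. Lemma 3 gives $(\epsilon,0)$-DP, and the analysis in Section 5 gives excess risk $O(d^{1/2-1/p}\sqrt{d/T})$. ∎

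## References

[AFN+24] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201, 2024.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[BÖ21] L. P. Barnes, A. Özgür. Fisher information and mutual information constraints. ISIT, 2021.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[BV05] F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse Math., 2005.

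[CJMP22] A. Cheu, M. Joseph, J. Mao, B. Peng. Shuffle private stochastic convex optimization. ICLR, 2022.

[CSÖK23] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression: achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. arXiv:2304.01541, 2023.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.

[CWZ21] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. Ann. Statist., 2021.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.

[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

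[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA, 2019.

[FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[FMT23] V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA, 2023. Corrected version: arXiv:2208.04591.

[GDD21] A. M. Girgis, D. Data, S. Diggavi. Rényi differential privacy of the subsampled shuffle model in distributed learning. arXiv:2107.08763, 2021.

[GDD+21] A. M. Girgis, D. Data, S. Diggavi, P. Kairouz, A. T. Suresh. Shuffled model of differential privacy in federated learning. AISTATS, 2021.

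[HL72] O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. Comm. Math. Phys., 1972.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[TL26] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

## Appendix A: Proof of Lemma 2

Part (a) is a form of the Heilmann–Lieb correlation inequality [HL72]. We include the standard switching proof.

Let $Z^j$ be the part of the sum $Z$ over injections that avoid client $j$, so that $u_j=Z^j/Z$. We claim that
$$Z^j(\eta y')\,Z(\eta)\le Z^j(\eta)\,Z(\eta y'). \tag{13}$$
View injections as matchings between message positions and clients. A term on the left is a pair of matchings: the first covers $\eta y'$ and avoids $j$, and the second covers $\eta$. Follow the alternating path that starts at the position of $y'$. Every other position is covered by both matchings, so the path ends at a client. Every client on the path is covered by the first matching, so $j$ is not on it.

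Exchange the two matchings along this path. The first now covers $\eta$ and avoids $j$, and the second covers $\eta y'$. The exchange preserves the product of the weights, and repeating it restores the original pair. This proves (13).

By (13), the numbers $u_j(\eta)-u_j(\eta y')$ are nonnegative. By (1), they sum to one and are the coefficients of the $R_j$ in $r(\cdot;\eta)-r(\cdot;\eta y')$. This proves (a).

For (b), let $\eta$ have length $m$, and first suppose that $Z(\eta)>0$. By (1) and (a),
$$\sum_{j\ge2}u_j(\eta)Z_{x_j}(\eta)=(n-1-m)Z(\eta)+\sum_sZ(\eta_{-s})\,r(y_s;\eta)\le(n-1-m)Z(\eta)+\sum_sZ(\eta_{-s})\,r(y_s;\eta_{-s}).$$
The right side equals $(n-1)Z(\eta)$. Hence
$$\min_{j\ge2}Z_{x_j}(\eta)\le\frac{n-1}{n-1-m}\,Z(\eta)\le3Z(\eta).$$
This argument does not use that the $R_j$ sum to one. The case $Z(\eta)=0$ therefore follows by adding a positive constant to every weight and letting it tend to zero. ∎
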